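\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A High-Order Inertial Alternating Minimization Method for Deep Learning Training: Quadratic Convergence without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating minimization (AM) trains a neural network through simple layer-wise subproblems. Its known linear rates, including the one stated by Yan, Xu, Wang and Peng for their triple-inertial method (TIAM), rest on local strong convexity or related nondegeneracy conditions. At degenerate solutions the known rates are sublinear. We show that inertial steps with a longer memory remove the need for these conditions and also raise the order of convergence. For the training model of TIAM with bounded variables, we give a method built from alternating sweeps and affine combinations of their outputs. From every starting point, and for almost every choice of two tuning parameters, its iterates converge R-quadratically to a point that is stationary jointly in all variables. The work per iteration stays bounded, so accuracy $\delta$ costs $O(\log\log(1/\delta))$ sweeps. This holds for all data, depths and widths, and for all continuous piecewise analytic activations, including ReLU and its variants. The same rate holds when the relaxation is driven to zero, and the limit is then a KKT point of the original network. The results are asymptotic and assume exact arithmetic.
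\end{abstract}

\end{frontmatter}

\section{Introduction}

Most neural networks are trained by stochastic gradient descent with backpropagation. The gradient has to pass through every layer, and the nested, nonsmooth objective is hard to analyze. Alternating minimization (AM) offers another route. It treats the inputs and outputs of the layers as variables, relaxes the equations that link them, and updates one block at a time \cite{mac,zeng19,mdlam}.

Yan et al.~\cite{tiam} recently added three inertial steps to this scheme. They state two theorems about the resulting TIAM algorithm. The first assumes a coercive objective and gives a limit point that is stationary with respect to the weights. The second gives a linear rate for the objective values under local strong convexity. Three difficulties remain. (1) Their objective is never locally strongly convex (Section~\ref{sec:examples}). Without such a property, the best general rate we know for AM training is $O(k^{-1/(2\theta-1)})$, where $\theta\in(1/2,1)$ is the Kurdyka--\L ojasiewicz (KL) exponent \cite{xbx}. (2) Stationarity in the weights is a weak conclusion: TIAM can stop at a point that has a feasible descent direction. (3) The theorems concern a fixed relaxation and do not address the network itself.

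We address all three with a high-order inertial alternating minimization method (HIAM). Our contributions are the following.

\begin{itemize}
\item \textbf{High-Order Inertial Framework:} We keep the layer-wise sweep, change it so that an activation moves together with its pre-activation, and add two inertial steps that combine many earlier points. The method uses no second derivatives and is not told any exponent of the problem.
\item \textbf{Quadratic Convergence without Nondegeneracy:} The whole sequence converges to a point that is stationary in all variables (Theorem~\ref{thm:conv}). The convergence is R-quadratic, with a bounded number of sweeps per iteration (Theorem~\ref{thm:rate}). The limit may be non-isolated, may lie on kinks of the activations, and may have any KL exponent.
\item \textbf{Convergence for the Original Network:} If the penalty grows and the tolerance shrinks during the run, the rate is unchanged and the limit satisfies the KKT conditions of the unrelaxed problem (Theorem~\ref{thm:exact}).
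\end{itemize}

Section~\ref{sec:related} reviews earlier work and the ideas we take from it. Section~\ref{sec:alg} describes the model and the algorithm. Section~\ref{sec:conv} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Two lines of research bear on this paper: extrapolation methods, and AM methods for network training.

\subsection{Inertial and Extrapolation Methods}

Under the KL property, proximal and inertial block methods converge to critical points \cite{ab,palm,ipalm}. The standard analysis gives a linear rate only for exponents $\theta\le1/2$. Kassing and Weissmann~\cite{kw} obtained an accelerated local linear rate for the heavy ball method when $\theta=1/2$. Davis et al.~\cite{ddj} obtained a nearly linear local rate for smooth functions with fourth-order growth.

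Extrapolation from many iterates is classical \cite{anderson}. Smith et al.~\cite{sfs} discuss the quadratic convergence of its restarted form at a nonsingular fixed point. Our mixing step is the regularized version of Scieur et al.~\cite{rna}, with a particular regularization weight.

Our treatment of singular limits comes from path following. Fiacco and McCormick~\cite{fm} extrapolated along penalty trajectories. Chow et al.~\cite{cmy} used a random anchor and Sard's theorem to make a homotopy regular, and Drusvyatskiy et al.~\cite{dil} proved related genericity results for nonsmooth problems. The closest idea is the power series method of Morgan et al.~\cite{msw}, which computes a singular zero of an analytic system by fitting a fractional power series to a homotopy path. Fractional reparametrizations are also used in interior-point methods for degenerate problems \cite{swm,bmn}. Deflation \cite{lvz} restores quadratic convergence at isolated singular zeros of polynomial systems by adding derivatives as equations.

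What we add is a global theorem for a nonsmooth, nonconvex, constrained problem. Its corrector consists of AM sweeps, the exponents are unknown, and the work per squaring of the error bound stays bounded.

\subsection{AM Framework for Deep Learning}

Carreira-Perpi\~n\'an and Wang~\cite{mac} introduced auxiliary variables for the layers. Zeng et al.~\cite{zeng19} proved that block coordinate descent converges to a critical point of a penalty model. Wang et al.~\cite{mdlam} proposed the inequality-constrained model on which TIAM is based. Xu et al.~\cite{xbx} derived rates for a broad class of AM methods: linear for $\theta\le1/2$ and $O(k^{-1/(2\theta-1)})$ otherwise. They obtain a linear rate for larger $\theta$ only under a stronger decrease condition, whose verification they describe as challenging. Recent work extends the framework to cross-entropy models \cite{lng} and orthogonal networks \cite{wx}.

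Akiyama~\cite{akiyama} proved that block coordinate descent reaches arbitrarily small loss when the inputs are linearly independent and the network has strictly increasing activations or skip connections. That conclusion is stronger than stationarity, but it is restricted to this setting. For unrelaxed networks, ADMM and augmented Lagrangian methods reach KKT points \cite{zeng21,llc}. Cui et al.~\cite{chp} reach directional stationary points, a stronger notion at kinks. To our knowledge, none of these works gives even a linear rate for arbitrary data.

\section{Model and Algorithm}\label{sec:alg}

Table~\ref{tab:not} lists the notation. Variables carry the Euclidean or Frobenius norm, and linear maps on $\mathbb R^d$ carry the operator norm.

\begin{table}[h]\centering
\caption{Notation.}\label{tab:not}
\small
\begin{tabular}{cl|cl}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
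$W_l,b_l$ & weights and bias of layer $l$ & $x\in X\subset\mathbb R^d$ & all variables, and their box\\
$z_l,a_l$ & pre-activation and activation & $\Pi_X$ & projection onto $X$\\
$h_l$ & activation function & $c,\eta$ & anchor and step size\\
$R,\Omega_l$ & loss and regularizer & $\Psi_t$ & perturbed objective\\
$\rho,\epsilon$ & penalty and tolerance & $S_t$ & one alternating sweep\\
$a_0,y$ & inputs and labels & $G_t,E_t$ & stationarity gap and residual\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Formulation}

The network has $L\ge2$ layers. Samples are stored as columns, and $b_l$ is added to every column. The training problem is
\begin{equation}\label{eq:orig}
\min\ R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)\quad\text{s.t.}\quad z_l=W_la_{l-1}+b_l\ \ (l\le L),\qquad a_l=h_l(z_l)\ \ (l<L).
\end{equation}
We write $\mathcal L(\mathbf W,\mathbf b)$ for its objective when $\mathbf z$ and $\mathbf a$ are computed by a forward pass. For $\rho,\epsilon>0$, the relaxation studied in \cite{tiam} is
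\begin{equation}\label{eq:relax}
\min\ F=R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)+\frac\rho2\sum_{l=1}^L\|r_l\|^2\quad\text{s.t.}\quad h_l(z_l)-\epsilon\le a_l\le h_l(z_l)+\epsilon\ \ (l<L),
\end{equation}
where $r_l=z_l-W_la_{l-1}-b_l$.

Call a continuous function on $\mathbb R$ \emph{piecewise analytic} if finitely many breakpoints divide $\mathbb R$ into closed intervals, on each of which it agrees with a function analytic near that interval.

\begin{assumption}\label{as:1}
The loss $R(\cdot\,;y)$ is real analytic. Each $h_l$ is a piecewise analytic function applied entrywise. Each $\Omega_l$ is the sum of a piecewise analytic function $\omega_l$ over the entries of $W_l$.
\end{assumption}

The assumption covers squared and softmax cross-entropy losses, and zero, $\ell_1$ or squared $\ell_2$ regularization. It covers ReLU, leaky ReLU, ELU and CELU, which are the activations used in \cite{tiam}, as well as sigmoid and tanh.

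In place of coercivity we impose bounds. Entries of $\mathbf W$ and $\mathbf b$ lie in $[-B,B]$, and entries of $\mathbf z$ lie in $[-B',B']$. Here $B>0$ is arbitrary, and $B'$ exceeds the absolute value of every pre-activation that a forward pass with such weights and biases can produce. Remark~\ref{rem:coercive} removes the bounds from Theorem~\ref{thm:conv} when $F$ is coercive.

Both problems are treated through one family of objectives, indexed by $t\in[0,1]$. Set $\tau=1$ for the \emph{fixed relaxation} and $\tau=t$ for the \emph{vanishing relaxation}. Substitute
\[
a_l=h_l(z_l)+\tau e_l,\qquad -\epsilon\le e_l\le\epsilon\qquad(1\le l<L).
\]
Then $x=(\mathbf W,\mathbf b,\mathbf z,\mathbf e)$ ranges over a compact box $X=\prod_{i=1}^dX_i$. Given an anchor $c\in\mathbb R^d$, define
\begin{equation}\label{eq:psi}
\Psi_t(x)=\tau\Big(R(z_L;y)+\sum_l\Omega_l(W_l)\Big)+\frac\rho2\sum_l\|r_l\|^2+t^2\|x-c\|^2 .
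\end{equation}
For the fixed relaxation, $\Psi_0$ is $F$ in the new variables, and we write it as $F(x)$. For the vanishing relaxation, $\Psi_t/t$ is the objective of \eqref{eq:relax} with parameters $\rho/t$ and $t\epsilon$, plus $t\|x-c\|^2$.

\subsection{Network Parameter Updates}

Let $g_i=\omega_l$ if $x_i$ is an entry of $W_l$. Let $g_i=h_l$ if $x_i$ is an entry of $z_l$ with $l<L$, and let $g_i=0$ otherwise. Put $g(x)=(g_i(x_i))_i$. Writing $w_i$ for $g_i(x_i)$ in \eqref{eq:psi} gives
\[
\Psi_t(x)=H_t(x,g(x)),\qquad H_t(x,w)\text{ analytic in }(t,x,w).
\]
Let $\alpha_i(x)$ and $\beta_i(x)$ be the derivatives of $H_t$ in $x_i$ and $w_i$, evaluated at $(x,g(x))$. Apart from the term $2t^2(x_i-c_i)$, which is added to every $\alpha_i$, they are as follows.
\[
\begin{array}{c|ccccc}
\text{block}&W_l&b_l&z_l\ (l<L)&e_l&z_L\\\hline
\alpha&-\rho r_la_{l-1}^T&-\rho r_l\mathbf 1&\rho r_l&-\tau\rho W_{l+1}^Tr_{l+1}&\rho r_L+\tau\nabla R\\
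\beta&\tau&0&-\rho W_{l+1}^Tr_{l+1}&0&0
\end{array}
\]
The model for coordinate $i$ at the point $x$ is
\begin{equation}\label{eq:model}
Q_i(\xi;x)=\alpha_i(x)(\xi-x_i)+\beta_i(x)\big(g_i(\xi)-g_i(x_i)\big)+\frac{(\xi-x_i)^2}{2\eta},\qquad\xi\in X_i .
\end{equation}
A block update simultaneously replaces each coordinate of the block by the smallest minimizer of its model at the current point. The \emph{sweep} $S_t:X\to X$ updates the blocks in the order $W_1,b_1,z_1,e_1,\dots,W_L,b_L,z_L$. It takes a few matrix products per layer. For ReLU and leaky ReLU with the regularizers above, the scalar problems have closed-form solutions.

The map $g$ is Lipschitz on $X$, and neither $\beta_i$ nor the Hessian of $H_t$ in $(x,w)$ involves $c$. Hence there is $M>0$, independent of $t$ and $c$, such that for all $x,u\in X$,
\begin{equation}\label{eq:taylor}
\Big|\Psi_t(u)-\Psi_t(x)-\sum_iQ_i(u_i;x)+\frac{\|u-x\|^2}{2\eta}\Big|\le\frac M2\|u-x\|^2,
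\end{equation}
and $|\beta_i(x)g_i''(\xi)|\le M$ for $\xi\in X_i$ away from the breakpoints. The terms in $\eta$ cancel in \eqref{eq:taylor}. We take $0<\eta<1/(2M)$.

Given the starting point $x^0\in X$, define the gap and the residual by
\begin{equation}\label{eq:res}
G_t(x)=-\sum_i\min_{\xi\in X_i}Q_i(\xi;x),\qquad E_t(x)=G_t(x)+\max\{0,\Psi_t(x)-\Psi_t(x^0)\}.
\end{equation}
Each minimum is at most $Q_i(x_i;x)=0$, so both functions are nonnegative. Each minimum, and hence $G_t$ and $E_t$, is Lipschitz in $(t,x)$ on $[0,1]\times X$. We count one evaluation of $E_t$ as one sweep.

\subsection{High-Order Inertial Acceleration}

The method uses three kinds of inertia.

\textbf{Triple-inertial descent.} Fix any $p_1,p_2,p_3\in[0,1)$. As in \cite{tiam}, a triple-inertial sweep extrapolates each block along its latest displacement. It centers the quadratic term of \eqref{eq:model} at the $p_1$-extrapolation of the current block. It evaluates $\alpha_i$ and $\beta_i$ at the $p_2$-extrapolation of this block and the $p_3$-extrapolations of the others. These sweeps appear in Algorithm~\ref{alg:descent}, and our analysis uses only their safeguard.

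\begin{algorithm}[H]
\caption{$\mathrm{Descent}(t,n,x)$}\label{alg:descent}
\begin{algorithmic}[1]
\STATE Let $v$ be whichever of $x$ and $x^0$ has the smaller value of $\Psi_t$.
\WHILE{$E_t(v)>t^n$}
\STATE $v\leftarrow S_t(v)$
\STATE Apply a triple-inertial sweep to $v$, and keep the result if $\Psi_t$ does not increase.
\ENDWHILE
\STATE \textbf{Output} $v$
\end{algorithmic}
\end{algorithm}

\textbf{Mixing.} The mixing step with memory $m$ starts from $u\in X$. It computes $v_0=S_t(u)$, and then $v_{i+1}=S_t(v_i)$ and $\Delta_i=v_{i+1}-v_i$ for $0\le i\le m$. If $\Delta_0=0$, it returns $v_0$. Otherwise it returns $\Pi_X(\sum_{i=0}^m\lambda_iv_i)$, where $\lambda$ solves
\begin{equation}\label{eq:mix}
\min_{\lambda\in\mathbb R^{m+1}}\ \Big\|\sum_{i=0}^m\lambda_i\Delta_i\Big\|^2+\|\Delta_0\|^4\|\lambda\|^2\quad\text{s.t.}\quad\sum_{i=0}^m\lambda_i=1 .
\end{equation}
The corrector $\mathcal C_{t,n}$ consists of $n$ successive mixing steps with memory $\min\{n,d\}$.

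\textbf{Path extrapolation.} We write $t=s^p$, correct the current point at $n$ nearby values of $s$, and extrapolate the results polynomially to $s^2$. With two points this would be the usual inertial step, $u_1$ plus a multiple of $u_1-u_0$. The right power $p$ is unknown. We therefore fix a sequence $\pi(1),\pi(2),\dots$ in which every positive integer occurs infinitely often, such as $1,1,2,1,2,3,\dots$, and try its next term after each rejected step.

\begin{algorithm}[H]
\caption{The HIAM algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in X$, $c$, $\eta$. Set $s=1/2$, $n=3$ and $x^1=\mathrm{Descent}(s^{\pi(n)},n,x^0)$.
\FOR{$k=1,2,\dots$}
\STATE $p\leftarrow\pi(n)$,\quad $t\leftarrow s^p$
\STATE $\sigma_i\leftarrow s-i\,t^n$ and $u_i\leftarrow\mathcal C_{\sigma_i^p,\,n}(x^k)$ for $i=0,\dots,n-1$
\STATE $\tilde x\leftarrow\Pi_X\big(\sum_{i=0}^{n-1}\ell_iu_i\big)$, where $\ell_i=\prod_{j\ne i}(s^2-\sigma_j)/(\sigma_i-\sigma_j)$
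\STATE $\hat x\leftarrow\mathcal C_{t^2,\,n}(\tilde x)$
\IF{$E_{t^2}(\hat x)\le t^{2n}$ and $\|\hat x-x^k\|\le\sqrt s$}
\STATE $x^{k+1}\leftarrow\hat x$,\quad $s\leftarrow s^2$ \hfill(accept)
\ELSE
\STATE $n\leftarrow n+1$,\quad $s\leftarrow s/2$,\quad $x^{k+1}\leftarrow\mathrm{Descent}(s^{\pi(n)},n,x^k)$ \hfill(reject)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $t\le s\le1/2$, we have $(n-1)t^n\le s/2$, so every node $\sigma_i$ lies in $[s/2,s]$. Let $s_k,t_k,n_k$ be the values used in iteration $k$. Both branches of the test preserve
\begin{equation}\label{eq:inv}
E_{t_k}(x^k)\le t_k^{n_k}\le t_k^3,\qquad t_k\le s_k\le2^{-k}.
\end{equation}

\begin{remark}
HIAM differs from TIAM in two ways. First, its $z$-update holds $e_l$ fixed, so that $a_l$ follows $z_l$. Section~\ref{sec:examples} shows why some change is needed for joint stationarity. Second, it adds the vanishing anchor term, mixing and path extrapolation. These produce the quadratic rate.
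\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Assumption~\ref{as:1} is in force throughout. The data, the architecture, $\rho$, $\epsilon$ and $p_1,p_2,p_3$ are arbitrary. Statements apply to both relaxations unless one is named.

\subsection{Convergence Properties}

\begin{lemma}\label{lem:dec}
(Objective Decrease) For every $t\in(0,1)$ and $n\ge1$, a sweep does not increase $\Psi_t$, Algorithm~\ref{alg:descent} terminates, and the set $Z_t=\{x\in X:E_t(x)=0\}$ is nonempty.
\end{lemma}

Algorithm~\ref{alg:main} is therefore well defined. The main task is to show that it eventually stops calling Algorithm~\ref{alg:descent}.

For $K\ge2$, call $\bar x\in X$ \emph{$K$-regular for $S_t$} if there is a $d\times d$ matrix $J$ with $\|J\|\le K$ and $\|(I-J)^{-1}\|\le K$ such that, for all $u\in X$ with $\|u-\bar x\|\le1/K$,
\begin{align}
\|S_t(u)-\bar x\|&\le K\|u-\bar x\|,\label{eq:rega}\\
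\|S_t(S_t(u))-\bar x-J(S_t(u)-\bar x)\|&\le K\|S_t(u)-\bar x\|^2.\label{eq:regb}
\end{align}
The property persists when $K$ increases. It asks for a linear expansion only after one sweep, because $S_t$ need not be differentiable at a kink.

\begin{lemma}\label{lem:gen}
(Generic Regularity) There is a Lebesgue null set $\mathcal N\subset\mathbb R^d\times(0,1/(2M))$, independent of $x^0$, with the following property. If $(c,\eta)\notin\mathcal N$, then for all sufficiently small $t>0$ the function $G_t$ has finitely many zeros, and each of them is $K$-regular for $S_t$ for some $K$.
\end{lemma}

Only the tuning parameters are generic here. The training problem is arbitrary, and $K$ may blow up as $t\to0$. The next lemma shows that mixing depends only polynomially on $K$.

\begin{lemma}\label{lem:mix}
(Mixing Squares the Error) There is a positive integer $q$, depending only on $d$, such that the following holds. If $\bar x$ is $K$-regular for $S_t$ and $u\in X$ satisfies $\|u-\bar x\|\le K^{-q}$, then the mixing step with memory $d$ returns a point $u^+$ with
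\[
\|u^+-\bar x\|\le K^q\|u-\bar x\|^2 .
\]
\end{lemma}

From now on we assume $(c,\eta)\notin\mathcal N$. This holds with probability one if the pair is drawn from any density.

\begin{lemma}\label{lem:path}
(Solution Branches) There are $\bar t\in(0,1/2)$, positive integers $P,\nu,\bar n$, and finitely many maps $\gamma_j:(0,\bar t)\to X$ such that, for all $t\in(0,\bar t)$:
\begin{itemize}
\item[(a)] $Z_t=\{\gamma_j(t)\}_j$, and each map $s\mapsto\gamma_j(s^P)$ extends analytically to a neighborhood of $0$;
\item[(b)] if $n\ge d$, $u\in X$ and $\|u-\gamma_j(t)\|\le t^\nu$, then $\|\mathcal C_{t,n}(u)-\gamma_j(t)\|\le t^{(3/2)^n}$;
\item[(c)] if $x\in X$ and $E_t(x)\le t^{\bar n}$, then $\dist(x,Z_t)\le t^{\nu+1}$.
\end{itemize}
\end{lemma}

The region in which the corrector works thus shrinks like a fixed power of $t$. Extrapolation from $n$ points has an error of order $s^n$, so for large $n$ it lands in that region even after $t$ is squared. This gives the key lemma.

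\begin{lemma}\label{lem:finite}
(Finitely Many Rejections) Algorithm~\ref{alg:main} rejects only finitely many steps.
\end{lemma}

The lemmas are proved in Appendix B.

\subsection{Convergence of the Proposed Algorithm}

\begin{theorem}\label{thm:conv}
(Convergence in All Variables) Use the fixed relaxation and let $(c,\eta)\notin\mathcal N$. For every $x^0\in X$, the sequence $x^k$ converges to a point $x^*$ with $F(x^*)\le F(x^0)$ and
\begin{equation}\label{eq:stat}
F(u)\ge F(x^*)-\|u-x^*\|^2/\eta\qquad\text{for all }u\in X.
\end{equation}
Consequently, let $\iota$ be the indicator function of the constraints of \eqref{eq:relax} and the bounds. Then $0$ is a Fr\'echet subgradient of $F+\iota$ at $(\mathbf W^*,\mathbf z^*,\mathbf a^*,\mathbf b^*)$, jointly in all four groups of variables.
\end{theorem}

\begin{remark}\label{rem:coercive}
Suppose that $F$ is coercive on the feasible set, as assumed in \cite{tiam}. Choose $B$ and $B'$ larger than the absolute values of all entries of feasible points with $F\le F(x^0)$. The bounds are then inactive at $x^*$, so $x^*$ is stationary for \eqref{eq:relax} without them.
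\end{remark}

\begin{theorem}\label{thm:rate}
(Convergence Rate) Use either relaxation and let $(c,\eta)\notin\mathcal N$. For every $x^0\in X$, the sequence $x^k$ has a limit $x^*$, and there are integers $k_1$ and $N$ such that each iteration $k\ge k_1$ uses at most $N$ sweeps and
\[
\|x^k-x^*\|\le2\cdot2^{-2^{k-k_1}} .
\]
For the fixed relaxation, also $|F(x^k)-F(x^*)|=O(2^{-2^{k-k_1}})$. The total number of sweeps needed to reach $\|x^k-x^*\|\le\delta$, including those of Algorithm~\ref{alg:descent}, is $O(\log\log(1/\delta))$ as $\delta\to0$.
\end{theorem}

In comparison, the bound of \cite{tiam} for an objective error $\delta$ is $O(\log(1/\delta))$ under local strong convexity. The bound of \cite{xbx} for $\theta>1/2$ is $O(\delta^{-(2\theta-1)})$.

In the last theorem, $\partial$ is the Clarke subdifferential, $\odot$ is the entrywise product, and $N_B$ is the normal cone to the bounds on the weights or biases.

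\begin{theorem}\label{thm:exact}
(Convergence for the Original Network) Use the vanishing relaxation and let $(c,\eta)\notin\mathcal N$. Let $x^0\in X$ be a forward pass, with $\mathbf e^0=0$. Then $(\mathbf W^*,\mathbf b^*,\mathbf z^*)$, with $a_l^*=h_l(z_l^*)$ and $a_0^*=a_0$, is feasible for \eqref{eq:orig}, and
\[
\mathcal L(\mathbf W^*,\mathbf b^*)\le\mathcal L(\mathbf W^0,\mathbf b^0),\qquad|\mathcal L(\mathbf W^k,\mathbf b^k)-\mathcal L(\mathbf W^*,\mathbf b^*)|=O(2^{-2^{k-k_1}}).
\]
Moreover, there are multipliers $\Lambda_l$ and entrywise selections $D_l\in\partial h_l(z_l^*)$ such that
\begin{equation}\label{eq:kkt}
\begin{gathered}
\Lambda_L=\nabla R(z_L^*;y),\qquad\Lambda_l=D_l\odot\big((W_{l+1}^*)^T\Lambda_{l+1}\big)\quad(l<L),\\
0\in\Lambda_l(a_{l-1}^*)^T+\partial\Omega_l(W_l^*)+N_B(W_l^*),\qquad0\in\Lambda_l\mathbf 1+N_B(b_l^*)\quad(l\le L).
\end{gathered}
\end{equation}
\end{theorem}

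The first line of \eqref{eq:kkt} is the backpropagation recursion. If the activations are differentiable at the entries of $\mathbf z^*$, then \eqref{eq:kkt} is the usual first-order condition for $\mathcal L$ under the bounds. The theorems are proved in Appendix C.

\section{Examples}\label{sec:examples}

We report no numerical experiments. The following examples explain the hypotheses and the rate.

\subsection{The Hypotheses and Fixed Points of TIAM}

Adding the same constant to all entries of $b_1$ and $z_1$ leaves the objective of \eqref{eq:relax} unchanged. Points that satisfy the constraints strictly are dense in the feasible set, and small shifts of such points remain feasible. So $F$ is not strongly convex near any feasible point. For ReLU, sending the shift to $-\infty$ with $a_1=0$ shows that $F$ is not coercive either.

Next take $L=2$, one neuron per layer, ReLU, $R=\frac12\|z_2-y\|^2$, $\Omega_l=10W_l^2$ and $\rho=\epsilon=1$. Let $a_0=(-1,0,1)$ and $y=(10,-7,10)$, and consider
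\[
W_1=0,\quad b_1=4,\quad z_1=(5,2,5),\quad a_1=(6,1,6),\quad W_2=1,\quad b_2=0,\quad z_2=(8,-3,8).
\]
Here $r_1=(1,-2,1)$ and $r_2=2r_1$. The derivatives of $F$ in $W_1,b_1,W_2,b_2,z_2$ vanish. Those in $z_1$ and $a_1$ are $r_1$ and $-2r_1$, and in each entry an active constraint blocks the descent direction. Hence TIAM, started here at rest, never moves. Yet moving both $z_1$ and $a_1$ in the direction $r_1$ is feasible, and the directional derivative is $-6$. Theorem~\ref{thm:conv} therefore fails for TIAM itself.

\subsection{Degeneracy and the Order of Convergence}

Keep this architecture and loss, and take $\Omega_l=W_l^2$, $a_0=(1,-1)$ and $y=(\vartheta,-\vartheta)$ with $\vartheta\in\{1,3\}$. The two outputs differ by at most $2|W_1W_2|$, so
\[
\mathcal L\ge\max\{0,\vartheta-|W_1W_2|\}^2+W_1^2+W_2^2 .
\]
Equality holds on the curve $W_1=W_2=w\in[0,\sqrt\vartheta]$, $b_1=2$, $b_2=-2w$.

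For $\vartheta=1$ the minimum is $1$. Along the curve, $\mathcal L=1+w^4$ and $\|\nabla\mathcal L\|=2\sqrt2\,w^3$. The KL exponent at $w=0$ is thus at least $3/4$, so degenerate minima occur even with weight decay.

For $\vartheta=3$ every minimizer has $|W_1|=\sqrt2$, and a classical argument applies (cf.~\cite{kung}). Starting from finitely many rationals, $T$ arithmetic operations produce fractions with denominators at most $C^{2^T}$. A fraction with denominator $m$ is at distance at least $1/(3m^2)$ from $\sqrt2$. Any method that uses only arithmetic operations and comparisons on rational inputs therefore needs $\Omega(\log\log(1/\delta))$ operations to come within $\delta$ of a minimizer.

\section{Conclusion}\label{sec:concl}

With high-order inertia, alternating minimization converges R-quadratically for both the relaxed and the original training problem, with no convexity or nondegeneracy assumption. The result has limits. It concerns a modification of TIAM under Assumption~\ref{as:1}, the objective values need not decrease monotonically, and the limit need not be a minimizer. The constants $k_1$ and $N$ depend on the instance and may be very large. The proof assumes exact arithmetic and allows the memory to grow to $d$. Explicit bounds on the initial phase, and versions with small memory, remain open.

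\section*{Appendix}

\subsection*{A. Preliminary Results}

We call a set or map \emph{definable} if it is globally subanalytic. We use the following standard facts \cite{bm,vddm}.

\begin{itemize}
\item[(D1)] Semialgebraic sets are definable. So is the restriction to a compact box of a function analytic near that box. Any set described from definable sets by finitely many Boolean operations and real quantifiers is definable.
\item[(D2)] A definable set is measurable and has finitely many connected components. In particular, discrete definable sets and null definable subsets of $\mathbb R$ are finite. If a definable subset of $(0,1)\times\mathbb R^d$ has finite fibers for all small $t$, then over some interval $(0,\bar t)$ it is a finite union of graphs of definable maps.
\item[(D3)] For small $t>0$, a definable function $f(t)$ equals a convergent Puiseux series $\sum_{j\ge j_0}f_jt^{j/P}$. If $f$ is positive, then $t^\kappa<f(t)<t^{-\kappa}$ for some positive integer $\kappa$ and all small $t$. If $f$ is bounded, then $f(s^P)$ extends analytically to a neighborhood of $s=0$.
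\end{itemize}

By Assumption~\ref{as:1} and (D1), the maps $\Psi_t,Q_i,S_t,G_t,E_t$ are definable jointly in their arguments and in $(t,c,\eta)$. The property of $K$-regularity is then definable as well.

\subsection*{B. Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Put $G_{t,i}(x)=-\min_\xi Q_i(\xi;x)\ge0$. Suppose that updating a block $\mathcal I$ takes $x$ to $x^+$. By \eqref{eq:taylor} and $M<1/(2\eta)$,
\begin{equation}\label{eq:block}
\Psi_t(x)-\Psi_t(x^+)\ge\sum_{i\in\mathcal I}G_{t,i}(x)+\frac{\|x^+-x\|^2}{4\eta}.
\end{equation}
Let $D=\Psi_t(v)-\Psi_t(S_t(v))$ and sum \eqref{eq:block} over the sweep. The blocks are disjoint, so every intermediate point lies within $2\sqrt{\eta D}$ of $v$. The block gaps at these points add up to at most $D$. Since each $G_{t,i}$ is Lipschitz, there is a constant $C$ with
\begin{equation}\label{eq:gap}
G_t(v)\le D+C\sqrt D .
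\end{equation}

In Algorithm~\ref{alg:descent}, $\Psi_t(v)$ is nonincreasing, bounded below, and at most $\Psi_t(x^0)$. Thus $E_t(v)=G_t(v)$. If the loop never stopped, the decreases $D$ would tend to zero, and \eqref{eq:gap} would contradict $E_t(v)>t^n$. Finally, a minimizer of $\Psi_t$ over $X$ has $D=0$, so it belongs to $Z_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
We first fix $t\in(0,1)$ and prove the conclusion for almost every $(c,\eta)$.

\emph{Step 1: the anchor.} Count the endpoints of $X_i$ among the breakpoints of coordinate $i$. The breakpoints divide $X_i$ into points and open intervals. Products of such pieces partition $X$ into finitely many \emph{faces}. For a face $\Phi$, let $\mathcal F$ be the set of its free coordinates, those that range over an open interval. The restriction $\Psi_t|_\Phi$ is analytic, with
\begin{equation}\label{eq:face}
\partial_i(\Psi_t|_\Phi)(x)=\alpha_i(x)+\beta_i(x)g_i'(x_i)\qquad(i\in\mathcal F).
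\end{equation}
This gradient has the form $A(x)-2t^2c_{\mathcal F}$, where $A$ does not depend on $c$. By Sard's theorem, for almost every $c_{\mathcal F}$ all critical points of $\Psi_t|_\Phi$ have a nonsingular Hessian. They are isolated, hence finite in number by (D2). If $\Phi$ is a single point, we count that point as critical.

Let $i\notin\mathcal F$. The critical points on $\Phi$ do not depend on $c_i$. At each of them, the one-sided derivatives
\begin{equation}\label{eq:onesided}
\alpha_i(x)+\beta_i(x)g_i'(x_i\pm)
\end{equation}
are affine in $c_i$ with slope $-2t^2$. By Fubini's theorem they are all nonzero for almost every $c$. Fix a $c$ with these properties on every face.

\emph{Step 2: the step size.} If $G_t(\bar x)=0$, then $\bar x_i$ minimizes $Q_i(\cdot\,;\bar x)$ for every $i$. By \eqref{eq:face}, $\bar x$ is critical on its face. So the zeros of $G_t$ lie in a finite set that does not depend on $\eta$.

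For each point $\bar x$ of this set, exclude the largest $\eta>0$ for which $G_t(\bar x)=0$, if there is one. Fix any remaining $\eta<1/(2M)$, and let $G_t(\bar x)=0$. Then the models at $\bar x$ are also nonnegative for some $\eta'>\eta$, so
\[
Q_i(\xi;\bar x)\ge\Big(\frac1{2\eta}-\frac1{2\eta'}\Big)(\xi-\bar x_i)^2 .
\]
Thus $\bar x_i$ is the unique minimizer. By continuity and compactness, all minimizers of $Q_i(\cdot\,;u)$ tend to $\bar x_i$ as $u\to\bar x$.

\emph{Step 3: the sweep near $\bar x$.} Let $\Phi$ be the face containing $\bar x$. Away from the breakpoints,
\begin{equation}\label{eq:dq}
\partial_\xi Q_i(\xi;u)=\alpha_i(u)+\beta_i(u)g_i'(\xi)+(\xi-u_i)/\eta .
\end{equation}
Suppose $i\notin\mathcal F$. The derivative of $Q_i(\cdot\,;\bar x)$ at $\bar x_i$ in each feasible direction is nonnegative. It is positive because \eqref{eq:onesided} is nonzero. By \eqref{eq:dq}, for all $u$ near $\bar x$, the function $Q_i(\cdot\,;u)$ increases strictly away from $\bar x_i$ on a fixed neighborhood of $\bar x_i$ in $X_i$. By Step 2, its minimizer is exactly $\bar x_i$.

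Suppose $i\in\mathcal F$. For $u$ near $\bar x$, the minimizer is a zero of \eqref{eq:dq} near $\bar x_i$. The $\xi$-derivative of \eqref{eq:dq} is at least $1/\eta-M>0$. By the implicit function theorem, the minimizer is an analytic function of $(\alpha_i(u),\beta_i(u),u_i)$.

The functions $\alpha_i,\beta_i$ are Lipschitz on $X$ and analytic on $\Phi$. Composing the block updates, we find that $S_t$ fixes $\bar x$, is Lipschitz near $\bar x$, and maps a neighborhood of $\bar x$ in $X$ into $\Phi$. Its restriction to $\Phi$ is analytic near $\bar x$. Let $J$ be the derivative of this restriction at $\bar x$, extended by zero on the other coordinates. Then \eqref{eq:rega} and \eqref{eq:regb} hold for large $K$.

\emph{Step 4: $I-J$ is invertible.} Let $Jv=v$. Then $v$ is tangent to $\Phi$. Consider the sweep from $\bar x+\zeta v$ as $\zeta\to0$. Its input and its output both equal $\bar x+\zeta v+O(\zeta^2)$. Each coordinate is updated exactly once, so every intermediate point has this form too. For $i\in\mathcal F$, the expression \eqref{eq:dq} therefore vanishes at some
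\[
u=\bar x+\zeta v+O(\zeta^2),\qquad\xi=\bar x_i+\zeta v_i+O(\zeta^2).
\]
Its last term is $O(\zeta^2)$. Comparing with \eqref{eq:face} gives $\partial_i(\Psi_t|_\Phi)(\bar x+\zeta v)=O(\zeta^2)$. Hence $v$ is in the kernel of the Hessian, and $v=0$ by Step 1. So $\bar x$ is $K$-regular for large $K$.

\emph{Step 5: all small $t$.} Consider the triples $(t,c,\eta)$ for which $G_t$ has a non-isolated zero, or a zero that is not $K$-regular for any $K$. They form a definable set that does not depend on $x^0$. We have shown that its slice at each $t$ is null. By Fubini's theorem, for almost every $(c,\eta)$ the set of such $t$ is null. By (D2) it is finite, so it misses an interval $(0,\bar t)$. For $t$ in this interval the zeros of $G_t$ are isolated, hence finite in number.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
In this proof, the constant in each $O(\cdot)$ is a power of $K$ whose exponent depends only on $d$. Since $K\ge2$, such powers absorb constants that depend only on $d$.

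Suppose $\|u-\bar x\|\le K^{-d-4}$. Put $\zeta=\|v_0-\bar x\|$, so that $\zeta\le K\|u-\bar x\|$. Induction with \eqref{eq:rega} gives $\|v_i-\bar x\|\le K^i\zeta\le1/K$ for $0\le i\le d+1$. Applying \eqref{eq:regb} at $u,v_0,\dots,v_{d-1}$ gives
\begin{equation}\label{eq:lin}
\Delta_i=(J-I)(v_i-\bar x)+O(\zeta^2)=(J-I)J^i(v_0-\bar x)+O(\zeta^2)\qquad(0\le i\le d).
\end{equation}
We also have
\begin{equation}\label{eq:d0}
\frac{\zeta}{2K}\le\frac\zeta K-K\zeta^2\le\|\Delta_0\|\le(K+1)\zeta .
\end{equation}
If $\Delta_0=0$, then $u^+=v_0=\bar x$. Assume from now on that $\Delta_0\ne0$.

Let $\chi$ be the characteristic polynomial of $J$. Its coefficients are $O(1)$, and $|\chi(1)|=|\det(I-J)|\ge K^{-d}$. Let $\lambda^\circ_0,\dots,\lambda^\circ_d$ be the coefficients of $\chi/\chi(1)$. They sum to $1$, and $\|\lambda^\circ\|=O(1)$. By the Cayley--Hamilton theorem and \eqref{eq:lin}, $\sum_i\lambda_i^\circ\Delta_i=O(\zeta^2)$.

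The optimal value of \eqref{eq:mix} is therefore $O(\zeta^4)$. With the lower bound in \eqref{eq:d0}, its solution satisfies
\[
\sum_i\lambda_i\Delta_i=O(\zeta^2),\qquad\|\lambda\|=O(1).
\]
The first equality in \eqref{eq:lin} and $\sum_i\lambda_i=1$ now give
\[
(J-I)\Big(\sum_i\lambda_iv_i-\bar x\Big)=\sum_i\lambda_i\Delta_i+O(\zeta^2)=O(\zeta^2).
\]
We have $\|(I-J)^{-1}\|\le K$, and $\Pi_X$ is nonexpansive and fixes $\bar x$. Hence $\|u^+-\bar x\|=O(\zeta^2)=O(\|u-\bar x\|^2)$. Any sufficiently large $q\ge d+4$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
We shrink $\bar t$ finitely many times during the proof.

(a) The sets $Z_t$ form a definable family. They are nonempty by Lemma~\ref{lem:dec}. They consist of zeros of $G_t$, so they are finite for small $t$ by Lemma~\ref{lem:gen}. Now (D2) gives the maps $\gamma_j$. Their coordinates are bounded, so (D3) applies with a common denominator $P$.

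(b) Let $K(t)$ be the infimum of those $K\ge2$ for which every point of $Z_t$ is $K$-regular for $S_t$. For small $t$ this function is finite and definable. By (D3), $K(t)<t^{-\kappa}$ for some positive integer $\kappa$ and all small $t$. Thus every $\gamma_j(t)$ is $t^{-\kappa}$-regular.

Set $\nu=2\kappa q$. Suppose that the distance to $\gamma_j(t)$ is at most $t^\mu$ with $\mu\ge\nu$. By Lemma~\ref{lem:mix}, after one mixing step with memory $d$ it is at most $t^{2\mu-\kappa q}\le t^{3\mu/2}$. After $n$ steps it is at most $t^{\nu(3/2)^n}\le t^{(3/2)^n}$.

(c) Let
\[
\psi(t)=\min\big(\{1\}\cup\{E_t(x):x\in X,\ \dist(x,Z_t)\ge t^{\nu+1}\}\big).
\]
This function is definable. It is positive because $E_t$ is continuous and $X$ is compact. By (D3), $\psi(t)>t^{\bar n}$ for some $\bar n$ and all small $t$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
We claim that there are $n^\circ$ and $s^\circ>0$ such that every iteration with
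\begin{equation}\label{eq:good}
p=P,\qquad n\ge n^\circ,\qquad s\le s^\circ
\end{equation}
is accepted. Below, each lower bound required of $n$ is independent of $s$, and each upper bound required of $s$ is independent of $n$. We take $n\ge\max\{d,\bar n\}$ and $s<\bar t$, and recall that $t=s^P\le1/2$.

Put $\Gamma_j(s)=\gamma_j(s^P)$. By Lemma~\ref{lem:path}(a) and Cauchy's estimates, there is $C\ge1$ such that, on a fixed interval around $0$,
\begin{equation}\label{eq:cauchy}
\|\Gamma_j^{(m)}\|\le C^m\,m!\qquad\text{for all }j\text{ and all }m\ge1 .
\end{equation}
By \eqref{eq:inv} and Lemma~\ref{lem:path}(c), one of these branches, which we call $\Gamma$, satisfies $\|x^k-\Gamma(s)\|\le t^{\nu+1}$.

\emph{Step 1: the nodes.} Since $\sigma_i\in[s/2,s]$, we have $2^{-P}t\le\sigma_i^P\le t$. For large $n$ we have $nt^n\le t^{\nu+1}$. For small $s$ it follows that
\[
\|x^k-\Gamma(\sigma_i)\|\le t^{\nu+1}+Cnt^n\le(1+C)t^{\nu+1}\le(\sigma_i^P)^\nu .
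\]
Lemma~\ref{lem:path}(b) gives $\|u_i-\Gamma(\sigma_i)\|\le t^{(3/2)^n}$ for every $i$. In particular, all the $u_i$ approximate the same branch.

\emph{Step 2: the extrapolation.} The nodes and the target $s^2$ lie in $[0,s]$. The remainder formula for Lagrange interpolation, applied to the inner product of $\Gamma$ with any unit vector, and \eqref{eq:cauchy} give
\[
\Big\|\Gamma(s^2)-\sum_i\ell_i\Gamma(\sigma_i)\Big\|\le(Cs)^n\le s^{n/2}\qquad(s\le C^{-2}).
\]
Distinct nodes are at least $t^n$ apart, so $\sum_i|\ell_i|\le nt^{-n(n-1)}\le t^{-n^2}$. Since $\Gamma(s^2)\in X$, projection does not increase the error. For large $n$,
\[
\|\tilde x-\Gamma(s^2)\|\le t^{n/(2P)}+t^{(3/2)^n-n^2}\le2t^{2\nu+1}\le(t^2)^\nu .
\]

\emph{Step 3: the tests.} Lemma~\ref{lem:path}(b), applied at $t^2$, gives $\|\hat x-\Gamma(s^2)\|\le t^{2(3/2)^n}$. The function $E_{t^2}$ vanishes at $\Gamma(s^2)$, and it has a Lipschitz constant independent of $t$. Hence $E_{t^2}(\hat x)\le t^{2n}$ for large $n$. For small $s$ we also have
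\[
\|\hat x-x^k\|\le t^{2(3/2)^n}+Cs+t^{\nu+1}\le(C+2)s\le\sqrt s .
\]
The step is accepted, which proves the claim.

Suppose now that infinitely many steps are rejected. Then $n_k$ takes every integer value from $3$ on. We have $s_k\to0$, and $\pi(n)=P$ for infinitely many $n$, so some iteration satisfies \eqref{eq:good}. An accepted step keeps $n$ and $p$ and decreases $s$. By induction, this iteration and all later ones are accepted, a contradiction.
\end{proof}

\subsection*{C. Proofs of the Theorems}

We begin with Theorem~\ref{thm:rate}, which supplies the limit used in the other two proofs.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:finite}, there is $k_1\ge2$ such that every iteration $k\ge k_1$ is accepted. For these $k$, the order $n_k$ has a constant value $n_*$, and $s_{k+1}=s_k^2$. Since $s_{k_1}\le1/4$, we get $\sqrt{s_k}\le2^{-2^{k-k_1}}$ and $\sqrt{s_{k+1}}\le\frac12\sqrt{s_k}$. The second acceptance test gives
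\[
\sum_{j\ge k}\|x^{j+1}-x^j\|\le\sum_{j\ge k}\sqrt{s_j}\le2\sqrt{s_k}.
\]
So $x^k$ converges to some $x^*\in X$ at the stated rate. The bound on $F$ follows because $F$ is Lipschitz on $X$.

An accepted iteration calls the corrector $n_*+1$ times and evaluates the residual once. It therefore uses at most $N=(n_*+1)n_*(d+2)+1$ sweeps, together with a bounded amount of further arithmetic. By Lemma~\ref{lem:dec}, the work before iteration $k_1$ is finite. Accuracy $\delta$ is reached once $k\ge k_1+\log_2\log_2(2/\delta)$, which gives the total count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We have $x^k\to x^*$ and $t_k\to0$. By \eqref{eq:inv} and the joint continuity of the residual, $E_0(x^*)=0$. Since $\Psi_0=F$, this says that $F(x^*)\le F(x^0)$ and that, at $t=0$, every model $Q_i(\cdot\,;x^*)$ is nonnegative on $X_i$. Now \eqref{eq:taylor} gives
\[
F(u)\ge F(x^*)-\Big(\frac1{2\eta}+\frac M2\Big)\|u-x^*\|^2\qquad(u\in X),
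\]
which implies \eqref{eq:stat}.

The map $(\mathbf W,\mathbf z,\mathbf a,\mathbf b)\mapsto x$, given by $e_l=a_l-h_l(z_l)$, is a Lipschitz bijection from the bounded feasible set onto $X$. So \eqref{eq:stat} holds in the original variables with a different constant. This quadratic lower bound shows that $0$ is a Fr\'echet subgradient of $F+\iota$ at the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $t=t_k$, $a_l^k=h_l(z_l^k)+te_l^k$, and $r_l^k$ for the corresponding residuals. Since $x^0$ is a forward pass with $\mathbf e^0=0$, we have $\Psi_t(x^0)=t\mathcal L(\mathbf W^0,\mathbf b^0)+O(t^2)$. By \eqref{eq:inv},
\[
R(z_L^k;y)+\sum_l\Omega_l(W_l^k)+\frac{\rho}{2t}\sum_l\|r_l^k\|^2\le\mathcal L(\mathbf W^0,\mathbf b^0)+O(t).
\]
The first two terms are bounded below on $X$, so $r_l^k\to0$. Also $a_l^k\to h_l(z_l^*)$. Hence the limit is a forward pass, and its loss is at most $\mathcal L(\mathbf W^0,\mathbf b^0)$. The rate for $\mathcal L$ follows from Theorem~\ref{thm:rate}, because $\mathcal L$ is Lipschitz on bounded sets.

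It remains to prove \eqref{eq:kkt}. By \eqref{eq:inv}, $x_i^k$ minimizes $Q_i(\cdot\,;x^k)$ over $X_i$ up to an error $t^3$. Ekeland's variational principle \cite{ekeland} gives a point $\xi_i^k\in X_i$ with $|\xi_i^k-x_i^k|\le t^{3/2}$ that minimizes $Q_i(\cdot\,;x^k)+t^{3/2}|\cdot-\xi_i^k|$ over $X_i$. Fermat's rule and the sum rule for Clarke subgradients \cite{clarke} yield, after division by $t$,
\begin{equation}\label{eq:approx}
\dist\Big(0,\ \frac{\alpha_i(x^k)}t+\frac{\beta_i(x^k)}t\,\partial g_i(\xi_i^k)+N_{X_i}(\xi_i^k)\Big)\le\Big(1+\frac1\eta\Big)\sqrt t ,
\end{equation}
where $N_{X_i}$ is the normal cone to $X_i$. The anchor contributes only $O(t)$ to $\alpha_i/t$.

Set $\Lambda_l^k=-\rho r_l^k/t$. The entries of $\mathbf z^*$ come from a forward pass, so they lie strictly inside $[-B',B']$. For large $k$, the normal cones in \eqref{eq:approx} therefore equal $\{0\}$ on the $\mathbf z$-coordinates. Inserting the formulas for $\alpha_i$ and $\beta_i$ gives
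\[
\Lambda_L^k-\nabla R(z_L^k;y)\to0,\qquad\Lambda_l^k-D_l^k\odot\big((W_{l+1}^k)^T\Lambda_{l+1}^k\big)\to0\quad(l<L),
\]
where the entries of $D_l^k$ belong to the uniformly bounded sets $\partial h_l(\xi_i^k)$. By backward induction on $l$, the multipliers $\Lambda_l^k$ are bounded.

Pass to a subsequence along which all $\Lambda_l^k$ and $D_l^k$ converge. We have $\xi_i^k\to x_i^*$, and Clarke subdifferentials have closed graphs. The limits therefore satisfy the first line of \eqref{eq:kkt}, with $D_l\in\partial h_l(z_l^*)$.

On the $W_l$-coordinates, $\alpha/t=\Lambda_l^k(a_{l-1}^k)^T+O(t)$ and $\beta/t=1$. On the $b_l$-coordinates, $\alpha/t=\Lambda_l^k\mathbf 1+O(t)$ and $\beta=0$. The subgradients of $\omega_l$ are bounded, so the normal vectors that attain the distance in \eqref{eq:approx} are bounded too. The normal cone maps also have closed graphs. Taking limits along a further subsequence gives the second line of \eqref{eq:kkt}.
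\end{proof}

\end{document}
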